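\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,bm,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem*{theorem*}{Theorem}
\newtheorem*{proposition*}{Proposition}
\DeclareMathOperator{\Og}{O}
\DeclareMathOperator{\E}{E}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\xm}{\mathbf{x}}
\newcommand{\cm}{\mathbf{c}}
\newcommand{\tm}{\mathbf{t}}
\newcommand{\zm}{\mathbf{z}}
\newcommand{\pv}{\mathbf{p}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\Fm}{\mathbf{F}}
\newcommand{\Gm}{\mathbf{G}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Xm}{\bm{X}}
\newcommand{\Sm}{\bm{S}}
\newcommand{\Mm}{\bm{M}}
\newcommand{\Rb}{\bm{R}}
\newcommand{\Tm}{\bm{T}}
\newcommand{\Qm}{\bm{Q}}
\newcommand{\Vm}{\bm{V}}
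\newcommand{\Um}{\bm{U}}
\newcommand{\Lm}{\bm{L}}
\newcommand{\Bh}{B_{\mathrm{hom}}}

\title{A Short Proof of $\E(n)$-Equivariance\\ for Spherical Decision Surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the result of Melnyk, Felsberg and Daniilidis that a regular simplex of spherical neurons, together with one constant output, is exactly $\E(n)$-equivariant.
The proof yields the same closed-form representation in every dimension.
It consists of expanding two squared norms and observing that the outputs span the output space.
It needs no earlier $\Og(n)$-equivariance theorem, no separate treatment of translations, and no computation of products or inverses of block matrices.
It also shows that the representation is unique.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
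Equivariant networks for point clouds commonly deal with translations by removing them, for instance by working with differences of points \citep{thomas2018,satorras2021}.
Spherical neurons \citep{perwass2003} offer another route, because rigid motions act linearly on their embedded input \citep{li2001,melnyk2021}.
Recently, \citet{melnyk2026} showed that one additional constant output makes the $\Og(n)$-equivariant hypersphere neuron \citep{melnyk2022,melnyk2024} equivariant under the whole Euclidean group $\E(n)$, and they gave the representation in closed form.

Their proof, the only one we know of, builds the representation in stages.
It decomposes the output, constructs a representation of the translations, and combines this with the $\Og(n)$-equivariance theorem of \citet{melnyk2024}.
Inverses and the composition law are checked by block-matrix calculations, first for translations and then again for $\E(n)$.

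We treat a general motion directly, and let equivariance imply the group law.
The $n+2$ outputs are linearly independent functions of the input, so at most one matrix can describe the effect of a given motion on them.
Such matrices therefore have to compose as the motions do.
Our contributions are:
\begin{itemize}
\item a two-paragraph proof of the full result, including the explicit representation and, in addition, its uniqueness (Section~\ref{sec:main});
\item a derivation of the output decomposition, the translation and $\Og(n)$ representations, the inverses and the invariants by substitution (Sections~\ref{sec:special} and~\ref{sec:invariants});
\item a proof that fewer than $n+2$ outputs never suffice (Section~\ref{sec:structure}).
\end{itemize}

The neuron, the formula for its representation and the coordinates $\zm$ used below are due to \citet{melnyk2026}.
That a basis of a group-invariant function space transforms by a representation is a standard principle, familiar from the theory of steerable filters \citep{freeman1991,helor1996}.
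Expanding a squared norm is also how \citet{melnyk2021} verify their motor matrix.
What we add is the observation that these elementary tools can replace the staged construction.

\section{Background}
\label{sec:background}
This section fixes the definitions, in the notation of \citet{melnyk2026}.
Throughout, $n\geq1$, and a square matrix that is too small for a product is extended by an identity block at the lower right.

\subsection{The Simplex Change of Basis}
\label{sec:simplex}
Let $\pv_1,\dots,\pv_{n+1}\in\RR^n$ be the vertices of a regular simplex inscribed in the unit sphere, that is, unit vectors with $\pv_i^\top\pv_j=-1/n$ for $i\neq j$.
These conditions say precisely that the square matrix
\begin{equation}
\label{eq:M}
\Mm_n\coloneqq\frac1p
\begin{bmatrix}\pv_1&\cdots&\pv_{n+1}\\ n^{-1/2}&\cdots&n^{-1/2}\end{bmatrix},
\qquad p\coloneqq\sqrt{1+1/n},
\end{equation}
has orthonormal columns.
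Any such simplex may be used.\footnote{\citet{melnyk2026} take $\pv_1=n^{-1/2}\one$ and $\pv_{i+1}=\kappa\one+p\,\ev_i$, where $\one$ is the all-ones vector, the $\ev_i$ are the standard basis, and $n\kappa+p=-n^{-1/2}$.
Then $\norm{\pv_1}=1$, $\pv_1^\top\pv_{i+1}=-1/n$, and $\pv_{i+1}^\top\pv_{j+1}=p^2\delta_{ij}+((n\kappa+p)^2-p^2)/n=p^2\delta_{ij}-1/n$, as required.}

\subsection{Equivariance under Euclidean Motions}
An element $g=(\Rb,\tm)$ of $\E(n)$, with $\Rb\in\Og(n)$ and $\tm\in\RR^n$, is the map $g\xm=\Rb\xm+\tm$.
The group product is composition.
A function $f:\RR^n\to\RR^m$ is \emph{$\E(n)$-equivariant} if $f(g\xm)=\rho(g)f(\xm)$ for all $g$ and $\xm$, where $\rho$ is a \emph{representation}, i.e., a homomorphism $\E(n)\to\mathrm{GL}(m,\RR)$.

\subsection{Spherical Neurons}
Following \citet{perwass2003}, a point $\xm$ and a sphere with centre $\cm$ and radius $r$ are encoded in $\RR^{n+2}$ as
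\[
\Xm(\xm)=\bigl(\xm,\,-1,\,-\tfrac12\norm{\xm}^2\bigr),
\qquad
\Sm=\bigl(\cm,\,\tfrac12(\norm{\cm}^2-r^2),\,1\bigr).
\]
The \emph{spherical neuron} is the function $\Xm(\xm)^\top\Sm=\tfrac12(r^2-\norm{\xm-\cm}^2)$.
We allow $r^2$ to be any real number.
The motor matrix of $g=(\Rb,\tm)$ \citep{melnyk2021} is
\begin{equation}
\label{eq:motor}
\Qm_X(g)\coloneqq
\begin{bmatrix}\Rb&-\tm&\zero\\ \zero^\top&1&0\\ -\tm^\top\Rb&\tfrac12\norm{\tm}^2&1\end{bmatrix}.
\end{equation}
It plays no part in the proof of the theorem.

\subsection{Equivariant Hyperspheres and Their Homogeneous Extension}
Let $\cm\neq\zero$, and fix any $\Rb_O\in\Og(n)$ with $\Rb_O\cm=\norm{\cm}\pv_1$.
The \emph{equivariant hypersphere} $B(\Sm)$ of \citet{melnyk2024} is the matrix with rows $(\Rb_O^\top\Rb_{T_i}\Rb_O\Sm)^\top$, $1\leq i\leq n+1$, where $\Rb_{T_i}\in\Og(n)$ takes $\pv_1$ to $\pv_i$.
Its $i$-th row thus encodes the sphere of radius $r$ with centre
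\begin{equation}
\label{eq:centres}
\cm_i\coloneqq\norm{\cm}\,\Rb_O^\top\pv_i,\qquad \norm{\cm_i}=\norm{\cm}.
\end{equation}
\citet{melnyk2026} obtain $\Bh(\Sm)$ by appending the row $(\zero^\top,-p\norm{\cm},0)$.
The resulting neuron $\Fm(\xm)\coloneqq\Bh(\Sm)\Xm(\xm)$ has the entries
\begin{equation}
\label{eq:F}
F_i(\xm)=\tfrac12\bigl(r^2-\norm{\xm-\cm_i}^2\bigr)\quad(1\leq i\leq n+1),
\qquad
F_{n+2}(\xm)=p\norm{\cm}.
\end{equation}

\section{Theoretical Results}
\label{sec:results}
We begin with the result for the full group.
The statements that lead up to it in \citet{melnyk2026} are then read off from it and its proof.

\subsection{$\E(n)$-Equivariance}
\label{sec:main}
Let $\alpha\coloneqq\sqrt n/(2\norm{\cm})$ and $\Um\coloneqq\Mm_n^\top\Rb_O\in\Og(n+2)$.
For $g=(\Rb,\tm)$, define
\begin{equation}
\label{eq:Q}
\Qm(g)\coloneqq\Um\Lm(g)\,\Um^\top,
\qquad
\Lm(g)\coloneqq
\begin{bmatrix}\Rb&\zero&\tm\\ -2\alpha\tm^\top\Rb&1&-\alpha\norm{\tm}^2\\ \zero^\top&0&1\end{bmatrix}.
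\end{equation}
Apart from its last sentence, the following is the main result of \citet[Section~3.3]{melnyk2026}.

\begin{theorem*}
For every sphere $\Sm$ with $\cm\neq\zero$, the map $\Qm$ is a representation of $\E(n)$, and
\begin{equation}
\label{eq:equivariance}
\Fm(g\xm)=\Qm(g)\,\Fm(\xm)\qquad\text{for all } g\in\E(n),\ \xm\in\RR^n.
\end{equation}
For each $g$, no other matrix satisfies \eqref{eq:equivariance} for all $\xm$.
\end{theorem*}

\begin{proof}
Put $\zm(\xm)\coloneqq\bigl(\xm,\ \alpha(r^2-\norm{\cm}^2-\norm{\xm}^2),\ 1\bigr)$.
By \eqref{eq:M} and \eqref{eq:centres}, the rows of $p\norm{\cm}\Um$ are $(\cm_i^\top,\tfrac1{2\alpha},0)$ for $i\leq n+1$, followed by $(\zero^\top,0,p\norm{\cm})$.
Hence, reading row by row,
\begin{align}
\norm{\xm-\cm_i}^2&=\norm{\xm}^2-2\cm_i^\top\xm+\norm{\cm}^2
&&\text{gives}& \Fm(\xm)&=p\norm{\cm}\,\Um\zm(\xm),\label{eq:first}\\
\norm{\Rb\xm+\tm}^2&=\norm{\xm}^2+2\tm^\top\Rb\xm+\norm{\tm}^2
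&&\text{gives}& \zm(g\xm)&=\Lm(g)\,\zm(\xm).\label{eq:second}
\end{align}
As $\Um^\top\Um=\Id$, we get $\Fm(g\xm)=p\norm{\cm}\,\Um\Lm(g)\zm(\xm)=\Qm(g)\Fm(\xm)$.

The entries of $\zm$ are $x_1,\dots,x_n$, a polynomial of degree exactly two, and $1$, so they are linearly independent functions.
Thus the vectors $\zm(\xm)$ span $\RR^{n+2}$, and by \eqref{eq:first} so do the vectors $\Fm(\xm)$.
This proves uniqueness.
Now $\Qm(g)\Qm(h)$ sends every $\Fm(\xm)$ to $\Fm(gh\xm)$, so it equals $\Qm(gh)$.
Likewise $\Qm(\mathrm{id})=\Id$, and so $\Qm(g^{-1})$ is the inverse of $\Qm(g)$.
\end{proof}

\paragraph{Embedded form and scale parameter}
The expansion in \eqref{eq:second} also says that $\Xm(g\xm)=\Qm_X(g)\Xm(\xm)$.
Hence \eqref{eq:equivariance} is the constraint as written by \citet{melnyk2026}:
\begin{equation}
\label{eq:embedded}
\Qm(\Rb,\tm)\,\Bh(\Sm)\,\Xm=\Bh(\Sm)\,\Qm_X(\Rb,\tm)\,\Xm .
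\end{equation}
Multiplying both sides by any $\gamma\in\RR$ covers their non-normalised neuron $\gamma\Bh(\Sm)$.

\subsection{Translations, Inverses and the Identity Split}
\label{sec:special}
\paragraph{Translations and inverses}
Restricting $\Qm$ gives the translation representation $\Tm(\tm)=\Qm(\Id_n,\tm)$ of \citet{melnyk2026}.
It also gives the $\Og(n)$ representation $\Vm(\Rb)=\Qm(\Rb,\zero)=\Mm_n^\top\Rb_O\Rb\Rb_O^\top\Mm_n$ of \citet{melnyk2024}.
Since $\Qm$ is a homomorphism,
\begin{gather*}
\Qm(\Rb,\tm)=\Tm(\tm)\Vm(\Rb),\qquad
\Tm(\tm_2)\Tm(\tm_1)=\Tm(\tm_1+\tm_2),\qquad
\Tm(\tm)^{-1}=\Tm(-\tm),\\
\Qm(\Rb_2,\tm_2)\Qm(\Rb_1,\tm_1)=\Qm(\Rb_2\Rb_1,\Rb_2\tm_1+\tm_2).
\end{gather*}
Substituting $g^{-1}=(\Rb^\top,-\Rb^\top\tm)$ into \eqref{eq:Q} gives the explicit inverse
\[
\Qm(\Rb,\tm)^{-1}=\Um
\begin{bmatrix}\Rb^\top&\zero&-\Rb^\top\tm\\ 2\alpha\tm^\top&1&-\alpha\norm{\tm}^2\\ \zero^\top&0&1\end{bmatrix}
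\Um^\top .
\]

\paragraph{Identity split}
Multiply the formula for $\Fm$ in \eqref{eq:first} by $\Um^\top$ and drop the last entry:
\[
\Rb_O^\top\Mm_nB(\Sm)\Xm(\xm)=p\norm{\cm}\begin{bmatrix}\xm\\ s(\xm)\end{bmatrix},
\qquad s(\xm)\coloneqq\alpha\bigl(r^2-\norm{\cm}^2-\norm{\xm}^2\bigr).
\]
This is the decomposition into an $\Og(n)$-equivariant vector and an $\Og(n)$-invariant scalar of \citet[Section~3.1]{melnyk2026}.

\subsection{Invariant Operators}
\label{sec:invariants}
For two inputs, the pairwise operator of \citet[Section~3.4]{melnyk2026} is
\[
s(\xm)+s(\xm')+2\alpha\,\xm^\top\xm'=\alpha\bigl(2r^2-2\norm{\cm}^2-\norm{\xm-\xm'}^2\bigr).
\]
It is $\E(n)$-invariant because motions preserve distances.
Setting $\xm'=\xm$ and halving gives their single-point invariant $s(\xm)+\alpha\norm{\xm}^2=\alpha(r^2-\norm{\cm}^2)$.

\subsection{Structural Implications}
\label{sec:structure}
\paragraph{Necessity of the extra output}
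\citet[Appendix~A.2]{melnyk2026} argue that $B(\Sm)$ alone admits no translation representation.
Counting independent functions proves this for any choice of outputs that includes a sphere.

\begin{proposition*}
Let one entry of $\Gm:\RR^n\to\RR^m$ be a spherical neuron, and suppose that for each $\tm$ there is a matrix $A(\tm)$ with $\Gm(\xm+\tm)=A(\tm)\Gm(\xm)$ for all $\xm$.
Then $\Gm$ has at least $n+2$ linearly independent entries.
\end{proposition*}

\begin{proof}
The span $W$ of the entries is closed under translation and contains some $f(\xm)=\tfrac12(r^2-\norm{\xm-\mathbf a}^2)$.
So it contains $f(\xm+\ev_j)-f(\xm)=a_j-x_j-\tfrac12$ for each $j$.
Taking the same difference again gives $-1\in W$.
Hence $W$ contains $1$, every $x_j$, and the quadratic $f$.
\end{proof}

In particular, the $n+1$ outputs of $B(\Sm)$ are not enough.
The hypothesis $\cm\neq\zero$ is also necessary: for $\cm=\zero$ all the spheres coincide, which leaves at most two independent entries, whatever constant is appended.

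\paragraph{Dependence on the learned sphere}
Since the vectors $\Fm(\xm)$ span $\RR^{n+2}$, the square matrix $\Bh(\Sm)$ is invertible.
The matrix $\Bh(\Sm)\Qm_X(g)\Bh(\Sm)^{-1}$ sends $\Fm(\xm)$ to $\Fm(g\xm)$, so by uniqueness
\begin{equation}
\label{eq:conjugate}
\Qm(g)=\Bh(\Sm)\,\Qm_X(g)\,\Bh(\Sm)^{-1}.
\end{equation}
Every neuron therefore carries the motor representation, and the learned sphere only selects a basis.

One could instead take \eqref{eq:conjugate} as a definition, in the spirit of the rank argument for 3D rotations in \citet[Theorem~4.2]{melnyk2022}.
That route must still show that $\Bh(\Sm)$ is invertible, establish the group law for $\Qm_X$, and evaluate the product to reach \eqref{eq:Q}.
The proof in Section~\ref{sec:main} avoids the last two tasks.

\section{Demonstration}
\label{sec:demonstration}
\paragraph{An exact example}
Take $n=3$, $\cm=(1,1,1)$, $r^2=3$ and $\Rb_O=\Id_3$, so that $\alpha=\tfrac12$ and $p\norm{\cm}=2$.
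The four centres are $(1,1,1)$, $(1,-1,-1)$, $(-1,1,-1)$ and $(-1,-1,1)$.
Let $g$ be the reflection in the plane $x_1=1$, i.e., $\Rb=\operatorname{diag}(-1,1,1)$ and $\tm=(2,0,0)$.
It sends $\xm=(2,2,0)$ to $(0,2,0)$, and
\[
\Qm(g)\Fm(\xm)=
\begin{bmatrix*}[r]
1&0&0&0&0\\ 0&1&0&0&0\\ 1&1&0&-1&-2\\ 1&1&-1&0&-2\\ 0&0&0&0&1
\end{bmatrix*}
\begin{bmatrix*}[r]0\\-4\\-4\\-8\\2\end{bmatrix*}
=
\begin{bmatrix*}[r]0\\-4\\0\\-4\\2\end{bmatrix*}
=\Fm(g\xm).
\]
The example also shows that the identity $\norm{\xm+\tm}^2=\norm{\Rb\xm+\tm}^2$, stated in Section~3.3 and Appendix~A.3 of \citet{melnyk2026}, fails in general: here the two sides are $20$ and $4$.
The slip does not affect their result, and is repaired by writing $\norm{\Rb\xm+\tm}^2$ throughout that calculation.

\paragraph{Comparison of the proofs}
Table~\ref{tab:comparison} lists the steps of the two arguments.
Both use the orthogonality of $\Mm_n$ and the coordinates $\zm$.

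\begin{table}[ht]
\centering
\small
\caption{The steps of the original proof and what replaces them.}
\label{tab:comparison}
\begin{tabularx}{\linewidth}{lXl}
\toprule
\textbf{Step} & \textbf{\citet[Appendix~A]{melnyk2026}} & \textbf{Section~\ref{sec:main}}\\
\midrule
Output coordinates & Simplex lemma of \citet{melnyk2024} and a chain of block products & One square, \eqref{eq:first}\\
Translation equivariance & Separate construction and verification & Not needed\\
Group law for $\Tm$ & Explicit inverse and block product & Not needed\\
$\Og(n)$-equivariance & Theorem of \citet{melnyk2024}, extended to $\Bh$ & Not needed\\
$\E(n)$-equivariance & Product $\Tm\Vm$ and a second verification & One square, \eqref{eq:second}\\
Group law for $\Qm$ & Explicit inverse and block product & The outputs span\\
\bottomrule
\end{tabularx}
\end{table}

\section{Conclusion}
The $\E(n)$-equivariance of the homogeneous hypersphere neuron, with its closed-form representation, comes down to two expansions of a squared norm.
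Linear independence of the outputs supplies the group law, the inverses and uniqueness without further calculation.

\end{document}
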